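# SHARP BOUNDS FOR THE NUMBER OF VARIABLES IN COMPOSED DUALS OF MULTIOBJECTIVE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate duality uses one multiplier for each constraint. We ask whether fewer variables suffice for duals whose negative objective, as a function of the weights and the dual variables, is built from affine functions by $N$ convex, componentwise increasing operations of at most $k$ arguments. For almost all members of an open set of linear problems with $n$ objectives and $m$ constraints, where $m\ge2$ is fixed and divides $n$, the least $N$ which allows strong duality with $d<m$ variables has order $(n/k)^{m-d}$ for $2\le k\le n$. After a linear change of the objectives, the same holds for the associated vector duals. For every $\varepsilon\in(0,1)$ and all large $m$ we also find problems with polynomially many objectives and scalarized values in $[0,1]$ for which every such dual with $d+k\le cm/\ln m$ and $N\le e^{cm}$, $c=c(\varepsilon)>0$, has worst-case duality gap at least $1-\varepsilon$.

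*Key words and phrases:* composed convex functions, conjugate duality, multiobjective duality, number of multipliers, lower bounds.

*Mathematics Subject Classification:* 90C25, 90C29, 90C46, 68Q17.

## 1. Introduction

Optimization problems whose data are compositions of convex functions have an extensive duality theory (see [2], [3], [5] and [19]). It rests on the formula

$$(f\circ F)^*_X(p)=\min_{q\in\mathbf R^m_+}\big\{f^*(q)+(q^TF)^*_X(p)\big\},\tag{1}$$

where $f:\mathbf R^m\to\mathbf R$ is convex and componentwise increasing, the components of $F$ are convex, and the index $X$ marks a conjugate relative to the convex set $X$. From (1), Boţ, Vargyas and Wanka [3] derived scalar and vector duals for multiobjective composed problems. These duals are assembled from simple pieces, at the price of a multiplier for every inner function and every constraint. Many other duals are known, and they have been compared by their values and image sets ([2], [4]). Here we ask whether any dual assembled from simple convex pieces can be more economical.

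The question already arises for the linear problem

$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}\ x,\qquad \mathcal A=\{x\in\mathbf R^n_+:\ Ax\ge\mathbf 1\},$$

where $A\in\mathbf R^{m\times n}$ is non-negative and $\mathbf 1=(1,\dots,1)^T$. For weights $\lambda$, the Fenchel–Lagrange dual of [3, Section 5.1] reduces to the usual dual with $m$ multipliers. We compare it with all duals of the form

$$\sup_{\xi\in\mathbf R^d}\{-\Phi(\lambda,\xi)\},$$

where $\Phi$ is obtained from affine functions of $(\lambda,\xi)$ by $N$ successive compositions with convex, componentwise increasing functions of at most $k$ arguments. These functions may encode constraints and may depend on $A$ in any way. Intermediate results can be reused and do not count as variables. Some bound on $N$ and $k$ is necessary, since the optimal value function is itself a dual without variables.

Our first result determines the cost of removing multipliers. For almost all $A$ in an open set and $0\le d<m$, $2\le k\le n$, the least $N$ compatible with strong duality satisfies

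$$\Big(\frac{n}{km^4}\Big)^{m-d}\le N\le 3\Big(\frac{3mn}{k}\Big)^{m-d}.\tag{2}$$

Thus, for fixed $m$, each further multiplier removed costs a factor of order $n/k$. If $k=2$ and $n\ge4m^8$, a strong dual of size $n^C$ needs at least $m-2C$ variables. Among duals of polynomial size, the conjugate dual is then optimal up to an additive constant.

Our second result concerns duals with a gap. For suitable matrices, with $n$ polynomial in $m$, a dual with $d+k\le cm/\ln m$ and $N\le e^{cm}$ is in the worst case almost as bad as the trivial bound $0$. Both thresholds are optimal up to a factor of order $\ln m$, in $d$ and in $\ln N$ respectively. We do not know whether this factor is needed.

Lower bounds for convex descriptions are usually obtained from extension complexity ([20], [7]). Hertrich and Loho [9] transferred such bounds to input convex neural networks [1], which are composed functions with $d=0$. That method cannot give our results, since $(P)$ has only $n+m$ inequalities. The closest work is that of Hertrich and Stargalla [10], who prove exponential bounds for exact representations by such networks even when the extension complexity is small. A Boolean precursor is [15]. The bounds in [10] allow no optimization over additional variables. Eliminating these variables first loses too much: already for linear duals the standard elimination bound is $N^{d+1}$, which yields at best a polynomial lower bound when $d$ is proportional to $m$.

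We use several known ideas. Descending to an operation at which a support first becomes large goes back to arguments such as those of Jerrum and Snir [11]. Section 4 follows the outline of Razborov's approximation method [17], with the removal of small exceptional sets as in work on monotone real circuits ([16], [6]). It also uses the entropy sampling idea of Nisan and Zuckerman [14]. The dual variables are controlled by a dimension count in Section 3 and by preserving the depth of a barycenter in Section 4.

Section 2 introduces composed duals and collects the tools. Sections 3 and 4 treat strong and approximate duality for the scalarized problem. Section 5 carries (2) over to vector duals, and Section 6 specializes the results to formula (1) and to conic duals.

## 2. Notations and preliminary results

We write $[n]=\{1,\dots,n\}$. The unit vectors are $e^i$, the incidence vector of $S$ is $\mathbf 1_S$, and inequalities between vectors are componentwise. Put

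$$\Lambda=\{\lambda\in\mathbf R^n_+:\mathbf 1^T\lambda=1\},\qquad \mathcal E=\{(\lambda,\xi)\in\mathbf R^n\times\mathbf R^d:\mathbf 1^T\lambda=1\}.$$

The matrix $A$ is always non-negative and has no zero row. For $\lambda\in\mathbf R^n_+$ the scalarized problem $(P_\lambda)$ has the value

$$v(\lambda)=\min_{x\in\mathcal A}\lambda^Tx=\max\{\mathbf 1^Tq:\ q\in\mathbf R^m_+,\ A^Tq\le\lambda\}.\tag{3}$$

DEFINITION 2.1. An *outer function* of arity $k$ is a proper, lower semicontinuous, convex and componentwise increasing function $g:\mathbf R^k\to\mathbf R\cup\{+\infty\}$.

For such a function, $\operatorname{dom}g^*\subseteq\mathbf R^k_+$ and

$$g(u)=\sup_{\pi\in\operatorname{dom}g^*}\{\pi^Tu-g^*(\pi)\}.\tag{4}$$

We use (4), with $0\cdot(+\infty)=0$, also when some $u_j=+\infty$.

DEFINITION 2.2. Let $k\ge2$. A function $\Phi$ on $\mathcal E$ is *composed of type* $(d,k,N)$ if there are functions $\Phi_1,\dots,\Phi_N=\Phi$ with

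$$\Phi_l=g_l(\psi_{l1},\dots,\psi_{lk}),\qquad l=1,\dots,N,$$

where $g_l$ is an outer function and each $\psi_{lj}$ is affine or is one of $\Phi_1,\dots,\Phi_{l-1}$. We call $N$ the *size*.

By (4), each $\Phi_l$ is a supremum of affine functions. We replace by $0$ the arguments on which $g_l$ does not depend, and discard the functions not used in forming $\Phi$. Then all $\Phi_l$ are finite wherever $\Phi$ is finite.

REMARK 2.1. The sum and the maximum of two functions each take one operation. So does imposing a constraint $\psi\le0$, through the outer function equal to $u_1$ if $u_2\le0$ and to $+\infty$ otherwise. Any proper, lower semicontinuous, convex function of $u\in\mathbf R^k$ is an outer function of $(u,-u)$, as one sees by splitting $\pi$ in (4) into its positive and negative parts. Thus Definition 2.2 covers the composition rules of disciplined convex programming [8].

DEFINITION 2.3. A composed function $\Phi$ is a *composed dual* of $(P)$ if weak duality holds, that is, $-\Phi(\lambda,\xi)\le v(\lambda)$ on $\Lambda\times\mathbf R^d$. Its *gap* is

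$$\operatorname{gap}(\Phi)=\sup_{\lambda\in\Lambda}\Big\{v(\lambda)+\inf_{\xi\in\mathbf R^d}\Phi(\lambda,\xi)\Big\}.$$

It is *strong* if for each $\lambda\in\Lambda$ there is a $\xi$ with $-\Phi(\lambda,\xi)=v(\lambda)$.

By (3), there is always a strong composed dual of type $(m,2,n+m)$.

Let $\mathcal T$ be a finite set of points at which $\Phi$ is finite. Denote by $V_l\subseteq\mathbf R^{\mathcal T}$ the span of the restrictions of $1,\Phi_l,\psi_{l1},\dots,\psi_{lk}$, so that $\dim V_l\le k+2$. For $\psi$ affine or equal to some $\Phi_l$, let $\mathcal C(\psi)\subseteq\mathbf R_+^{\mathcal T}$ be the closed convex cone generated by the restrictions of $\psi-\ell$, where $\ell$ runs through the affine minorants of $\psi$ on $\mathcal E$. The next statement is a form of (1) which needs no constraint qualification.

PROPOSITION 2.1. *For every $l$,*

$$\mathcal C(\Phi_l)\subseteq(V_l\cap\mathbf R^{\mathcal T}_+)+\mathcal C(\psi_{l1})+\dots+\mathcal C(\psi_{lk}).$$

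PROOF. The right-hand side, call it $K$, is closed, being a sum of closed convex cones in $\mathbf R^{\mathcal T}_+$. It contains the non-negative constants. By (4), $\Phi_l$ is the supremum of the functions $\ell=\sum_j\pi_j\ell_j-g_l^*(\pi)$, where $\pi\in\operatorname{dom}g_l^*$ and $\ell_j$ is an affine minorant of $\psi_{lj}$. On $\mathcal T$,

$$\Phi_l-\ell=\Big(\Phi_l-\sum_j\pi_j\psi_{lj}+g_l^*(\pi)\Big)+\sum_j\pi_j(\psi_{lj}-\ell_j)\in K.$$

If a proper function is the supremum of a family of affine functions, each of its affine minorants is a limit of convex combinations of that family minus non-negative constants [18, Theorem 16.5]. The assertion follows. □

Besides the theorems of Carathéodory and Helly, we need three standard facts (see [12] for the first two and [13] for the third).

**(F1)** If $\Omega$ is finite and $\zeta:\Omega\to\mathbf R^d$, some point belongs to $\operatorname{conv}\zeta(\Omega\setminus Q)$ for all $Q$ with $|Q|<|\Omega|/(d+1)$.

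**(F2)** Given at most $n$ vectors $h_i\in\mathbf R^s$, there are at most $\sum_{j\le s}\binom nj$ sets of the form $\{i:h_i^Tz\le0\}$, $z\in\mathbf R^s$.

**(F3)** Suppose a function of $D$ independent random variables changes by at most $1$ when one variable is changed. Then it exceeds its mean by $a\ge0$ or more with probability at most $e^{-2a^2/D}$.

Applying (F3) to the distance from a set and to its negative gives the following: if two subsets of $[\Delta]^D$ have Hamming distance at least $\alpha D$, the product of their densities is at most $e^{-\alpha^2D}$.

## 3. Strong duality for the scalarized problem

We first show how multipliers can be removed.

THEOREM 3.1. *Let $A$ have positive entries, $0\le d<m$ and $2\le k\le n$. Then $(P)$ has a strong composed dual of type $(d,k,N)$ with $N\le3(3mn/k)^{m-d}$, which equals $+\infty$ for $\lambda\notin\Lambda$.*

PROOF. Put $r=m-d$. Let $A'$ consist of the first $d$ rows of $A$ and $A''$ of the others. Define

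$$s(u)=\sup\{u^Tx:\ x\ge0,\ A''x\ge\mathbf 1\}.$$

Let $\Phi(\lambda,\xi)=s(A'^T\xi-\lambda)-\mathbf 1^T\xi$ for $\xi\ge0$, and $\Phi=+\infty$ otherwise. If $u\le0$, then $-s(u)=\max\{\mathbf 1^Tq'':q''\ge0,\ A''^Tq''\le-u\}$. For all other $u$ we have $s(u)=+\infty$. By (3), $\Phi$ satisfies weak and strong duality, and it is infinite for $\lambda\notin\Lambda$. It remains to estimate its size.

When finite, $s(u)$ is attained at a vertex, and a vertex has at most $r$ nonzero coordinates. If $k\ge r$, split $[n]$ into $b\le3rn/k$ blocks of at most $\lfloor k/r\rfloor$ elements. For a union $J$ of at most $r$ blocks, define $s_J$ like $s$, with $x$ supported in $J$. Each $s_J$ is an outer function of at most $k$ arguments, and $s=\max_Js_J$. This gives $N\le2b^r+d$.

If $k<r$, take the maximum over all vertices, of which there are at most $\binom{n+r}{r}\le(n+1)^r$, and impose $u\le0$. This gives $N\le(n+1)^r+n+d$. Both estimates are at most $3(3mn/k)^r$. □

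The dual variables will enter the lower bound through a subspace of $\mathbf R^m$ about which we know only the dimension. The following lemma covers all such subspaces at once.

LEMMA 3.1. *Let the entries of $A$ be algebraically independent over $\mathbf Q$, let $0\le\rho<m$, and let $E\subseteq\mathbf R^m$ be a subspace with $\dim E\le m-\rho$. The union of the supports of all $p\in\mathbf R^n$ with $|\operatorname{supp}p|\le\rho$ and $Ap\in E$ has at most $\rho^2(m-\rho)$ elements.*

PROOF. We may assume that $\rho\ge1$ and, after enlarging $E$ and permuting the rows, that $E=\{(u,Mu):u\in\mathbf R^{m-\rho}\}$ for some $M\in\mathbf R^{\rho\times(m-\rho)}$. Choose such vectors $p^1,\dots,p^a$ successively until their supports cover the union, each $p^j$ having an index $i_j$ outside the earlier supports. Normalize $p^j_{i_j}=1$.

The relation $Ap^j\in E$ expresses the last $\rho$ entries of column $i_j$ as polynomials in its other entries, the entries of $M$, the other nonzero entries of $p^j$, and the other columns indexed by $\operatorname{supp}p^j$. These columns include none of $i_{j+1},\dots,i_a$. By induction on $j$, all entries of $A$ lie in a field generated by at most

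$$mn-a\rho+a(\rho-1)+\rho(m-\rho)$$

numbers. Algebraic independence forces $a\le\rho(m-\rho)$, and the union has at most $a\rho$ elements. □

Let $m\ge2$ and $n=mh$. Divide the columns into $m$ classes of size $h$. Let $\mathcal G$ be the open set of matrices in which each column of the $j$-th class differs from the $j$-th unit vector by a vector with entries in $(0,1/(4m))$.

THEOREM 3.2. *Let $A\in\mathcal G$ have algebraically independent entries, as almost all $A\in\mathcal G$ do. Every strong composed dual of $(P)$ of type $(d,k,N)$ with $d<m$ satisfies*

$$N\ge\Big(\frac n{km^4}\Big)^{m-d}.$$

PROOF. Put $r=m-d$. Call $S\subseteq[n]$ a *transversal* if it contains exactly one index from each class. The corresponding square submatrix differs from the identity by less than $1/4$ in the row sum norm. Hence there is an $x^S\ge0$ with support $S$ and $Ax^S=\mathbf 1$.

Let $c_j$ be the sum of the $j$-th row of $A$, and let $a^j\in\operatorname{ri}\Lambda$ be that row divided by $c_j$. Then $v(e^i)=0$ and $v(a^j)=1/c_j=(a^j)^Tx^S$ for every $S$. By strong duality there are points $z^i=(e^i,\xi^i)$ and $\bar z^j=(a^j,\bar\xi^j)$ with

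$$\Phi(z^i)=0,\qquad\Phi(\bar z^j)=-1/c_j.$$

Let $\mathcal T$ consist of these $n+m$ points. Let $\mathcal C_l$ be the set of elements of $\mathcal C(\Phi_l)$ which vanish at all $\bar z^j$. We identify such an element with the vector $p\in\mathbf R^n_+$ of its values at the $z^i$.

The convex function $\Phi(\lambda,\xi)+\lambda^Tx^S$ is non-negative on $\Lambda\times\mathbf R^d$ and vanishes at $\bar z^1$, which is interior to this set in $\mathcal E$. It is therefore non-negative on $\mathcal E$. Its values on $\mathcal T$ show that

$$x^S\in\mathcal C_N\quad\text{for every transversal }S.\tag{5}$$

Define a linear map $T:\mathbf R^{\mathcal T}\to\mathbf R^m$ by

$$(Tb)_j=\sum_iA_{ji}b(z^i)-c_jb(\bar z^j).$$

It annihilates the affine functions of $\lambda$, and $Tp=Ap$ for $p\in\mathcal C_l$. Thus $A\mathcal C_l$ lies in the span of $T\Phi_l,T\xi_1,\dots,T\xi_d$, whose dimension is at most $d+1=m-(r-1)$. By Lemma 3.1, the elements of $\mathcal C_l$ with fewer than $r$ nonzero entries are all supported in one set $W_l$ with $|W_l|\le4m^3/27$.

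The elements of $V_l$ with at most $m$ nonzero entries span a space with a basis of at most $k+2$ such elements. So there is a set $W'_l\subseteq[n]$ of size at most $(k+2)m$ such that all of them vanish at $z^i$ for $i\notin W'_l$. Let $U_l$ be the union of $W_l'$ and of the sets $W_j$ for which $\Phi_j$ is an argument of $g_l$. Since $k,m\ge2$, we have $|U_l|\le km^3$. These sets do not depend on $S$.

Fix a transversal $S$. By (5) there is a least $l$ such that $\mathcal C_l$ contains a vector $p$ supported in $S$ with at least $r$ nonzero entries. Proposition 2.1 gives

$$p=p^0+p^1+\dots+p^k,\qquad p^0\in V_l\cap\mathbf R_+^{\mathcal T},\quad p^j\in\mathcal C(\psi_{lj}).$$

All summands are non-negative, so they vanish at $\bar z^1,\dots,\bar z^m$ and are supported in $S$. If $\psi_{lj}$ is affine, then $p^j$ is constant on $\mathcal T$ and hence zero. Otherwise $p^j$ has fewer than $r$ nonzero entries, by the choice of $l$. It follows that $\operatorname{supp}p\subseteq U_l$, and so $|S\cap U_l|\ge r$.

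A uniformly random transversal contains a given $r$-element set with probability at most $h^{-r}$. Consequently $1\le N(km^3)^rh^{-r}$, which is the assertion. □

Theorems 3.1 and 3.2 together give (2).

## 4. Approximate duality for the scalarized problem

The proof above uses exact equality in an essential way. We now show by a different argument that allowing a gap does not save many variables.

THEOREM 4.1. *For every $\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. For all sufficiently large $m$ there is a non-negative matrix $A\in\mathbf R^{m\times n}$ with $n\le m^C$ and $A\mathbf 1=\mathbf 1$ such that every composed dual of $(P)$ of type $(d,k,N)$ with*

$$d+k\le\frac{cm}{\ln m},\qquad N\le e^{cm}$$

*has gap at least $1-\varepsilon$.*

REMARK 4.1. Since $\mathbf 1\in\mathcal A$, we have $0\le v\le1$ on $\Lambda$, so $\Phi=0$ has gap at most $1$. Gap zero is reached with $d=m$ and $N=n+m$. By listing the vertices of $\mathcal A$, it is also reached with $d=0$ and $N\le(n+1)^m$.

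### 4.1. Distributions with a prescribed barycenter

In this subsection and the next, fix an integer $t$ with $5\le t\le n/6$, numbers $\eta,\sigma,\delta\in(0,1)$, a nonempty finite set $\Omega$ and a map $y:\Omega\to\{0,1\}^n$. Put $L=n^{-7t}|\Omega|$ and assume:

**(H1)** If $B\subseteq\Omega$ and $|B|\ge L$, at most $\delta n$ of the functions $y_i$ vanish identically on $B$.

**(H2)** $\theta:=4\sigma n(3t\delta)^{1-\eta}\le1/2$.

Let $S\subseteq[n]$ contain each index independently with probability $\sigma$. We write $\mathbb E_\nu$ for the mean under a probability distribution $\nu$.

Given $\Psi:\Omega\to\mathbf R^{2t}$, the *depth* $\operatorname{dep}B$ of $B\subseteq\Omega$ is the least size of a set $Q$ with $0\notin\operatorname{conv}\Psi(B\setminus Q)$. Maps with fewer components are padded with zeros.

LEMMA 4.1. *If $\operatorname{dep}B\ge n^{2t+2}L$, then for all but at most $3t\delta n$ indices $i$,*

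$$\operatorname{dep}(B\cap\{y_i=1\})\ge n^{-2}\operatorname{dep}B.\tag{6}$$

PROOF. Put $H=\operatorname{dep}B$ and let $I$ be the set of indices violating (6). For $i\in I$, separation gives a set $Q_i$ with $|Q_i|<H/n^2$ and a vector $h_i$ with $h_i^T\Psi>0$ on $(B\cap\{y_i=1\})\setminus Q_i$.

Take a maximal family of disjoint sets $T\subseteq B$ with $|T|\le3t$ and $0\in\operatorname{conv}\Psi(T)$. By Carathéodory's theorem it has at least $H/(3t)\ge2H/n$ members. At least $H/n$ of them avoid all the sets $Q_i$.

Put $I(w)=\{i\in I:h_i^T\Psi(w)\le0\}$. For each of these remaining sets $T$, the sets $I(w)$, $w\in T$, cover $I$. So some $w_T\in T$ has $|I(w_T)|\ge|I|/(3t)$. Moreover $y_i(w_T)=0$ for $i\in I(w_T)$.

By (F2) there are at most $n^{2t+1}$ different sets $I(w)$. Hence at least $H/n^{2t+2}\ge L$ of the points $w_T$ share the same one. Now (H1) gives $|I|/(3t)\le\delta n$. □

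We say that a set *contains* a sequence if it contains all its terms.

LEMMA 4.2. *Put $M=n^{4t+2}L$ and let $\operatorname{dep}B\ge M$. There is a family of nonempty sequences of at most $t$ distinct indices, called obstructions, such that:*

(i) *there are at most $(\theta/(2\sigma))^j$ obstructions of length $j$;*

(ii) *if $J\subseteq[n]$ has at most $t$ elements and contains no obstruction, there is a distribution $\nu$ on $B$ with $\mathbb E_\nu\Psi=0$ and $\mathbb E_\nu y_i\ge\eta$ for all $i\in J$.*

PROOF. Read a sequence of $j\le t$ distinct indices from left to right, starting with the current set $B$. If the next index $i$ satisfies (6) for the current set, *accept* it and intersect the current set with $\{y_i=1\}$. Otherwise *reject* it and keep the set. The depth never falls below $n^{2t+2}L$. Call the sequence an obstruction if fewer than $\eta j$ terms are accepted.

There are at most $2^j$ choices for the rejected positions. Given the preceding terms, Lemma 4.1 leaves at most $3t\delta n$ possibilities at each of them. If $3t\delta\le1$, this gives at most $2^jn^j(3t\delta)^{(1-\eta)j}$ obstructions. Otherwise that bound is trivial. This proves (i).

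Suppose (ii) fails for $J$. The distributions on $B$ with $\mathbb E_\nu\Psi=0$ form a nonempty compact convex set. By separation there is a $p\in\mathbf R^J_+$ such that all of them satisfy

$$\sum_{i\in J}p_i\mathbb E_\nu y_i<\eta\sum_{i\in J}p_i.$$

Read $J$ in decreasing order of $p_i$. In each initial segment at least a fraction $\eta$ of the terms is accepted. By summation by parts, the accepted terms carry weight at least $\eta\sum p_i$. The final set has positive depth, so it supports a distribution with $\mathbb E_\nu\Psi=0$. On this set $y_i=1$ for all accepted $i$, a contradiction. □

The next proposition assigns numbers to a long list of functions. Locally, these numbers behave like means under a distribution with $\mathbb E y\ge\eta\mathbf 1_S$, although no such distribution need exist.

PROPOSITION 4.1. *Let $\zeta:\Omega\to\mathbf R^d$ and $b_1,\dots,b_R:\Omega\to\mathbf R$, where $d\le t$ and $R\le n^t$. For each $l$ let $\mathcal P_l\subseteq[l-1]$ be such that the components of $\zeta$, the function $b_l$ and its predecessors $b_j$, $j\in\mathcal P_l$, span a space of dimension at most $t$.*

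*Then there is a $\zeta_0\in\mathbf R^d$ for which $S$ has the following property with probability at least $1-\theta-R\theta^t$. There are real numbers $\beta_l\le\max b_l$ such that, for every $l\in[R]$ and $i\in[n]$, some distribution $\nu$ on $\Omega$ satisfies*

$$\mathbb E_\nu\zeta=\zeta_0,\qquad\mathbb E_\nu b_l\le\beta_l,\qquad\mathbb E_\nu b_j\ge\beta_j\ \ (j\in\mathcal P_l),\qquad\mathbb E_\nu y_i\ge\eta(\mathbf 1_S)_i.\tag{7}$$

PROOF. Take $\zeta_0$ from (F1). For $B\subseteq\Omega$ and $Z\subseteq[n]$ with $|Z|\le t$, let $\mathcal N(B,Z)$ be the set of distributions on $B$ with $\mathbb E_\nu\zeta=\zeta_0$ and $\mathbb E_\nu y_i\ge\eta$ for $i\in Z$. Put

$$\mu_l(B,Z)=\min\{\mathbb E_\nu b_l:\nu\in\mathcal N(B,Z)\},\qquad\min\emptyset=+\infty.$$

*Step 1: removing exceptional points.* We define sets $\Omega=\Omega_0\supseteq\dots\supseteq\Omega_R$, independent of $S$. Given $\Omega_{l-1}$, put

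$$\vartheta_{l,Z}=\max_{|Q|\le3tM}\mu_l(\Omega_{l-1}\setminus Q,Z).$$

Obtain $\Omega_l$ by removing one maximizing set $Q$ for each $Z$. Then

$$\vartheta_{l,Z}\le\mu_l(\Omega_l,Z).\tag{8}$$

Altogether at most $Rn^{t+1}3tM\le n^{6t+4}L/2$ points are removed. For the map $\zeta-\zeta_0$, the depth of $\Omega$ is at least $|\Omega|/n\ge n^{6t+4}L$. So $\Omega_R$ has depth at least $M$. Let $\mathcal O$ be its family of obstructions.

*Step 2: fixing the means.* Suppose $\vartheta_{l,Z}<+\infty$. Let $\Psi_{l,Z}$ consist of a basis of the space in the hypothesis, together with the functions $y_i$, $i\in Z$. It has at most $2t$ components. The convex sets

$$K_Q=\{\mathbb E_\nu\Psi_{l,Z}:\ \nu\in\mathcal N(\Omega_{l-1}\setminus Q,Z),\ \mathbb E_\nu b_l\le\vartheta_{l,Z}\}$$

decrease as $Q$ grows and are nonempty for $|Q|\le3tM$. Hence any $2t+1$ of those with $|Q|<M$ intersect. By Helly's theorem all those with $|Q|<M$ have a common point $P_{l,Z}$.

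Thus $\Omega_{l-1}$ has depth at least $M$ for the map $\Psi_{l,Z}-P_{l,Z}$. Let $\mathcal O_{l,Z}$ be the resulting family of obstructions. If $\vartheta_{l,Z}=+\infty$, put $\mathcal O_{l,Z}=\emptyset$.

*Step 3: choosing $S$.* The probability that $S$ contains a member of $\mathcal O$ is at most $\sum_{j\ge1}(\theta/2)^j\le\theta$.

An *$l$-chain* is a concatenation $o_1\dots o_a$ with more than $t$ terms, all distinct, in which each $o_s$ belongs to $\mathcal O_{l,Z}$ for the set $Z$ of terms preceding it. By Lemma 4.2(i) there are at most $2^j(\theta/(2\sigma))^j$ such chains of length $j$. So $S$ contains an $l$-chain with probability at most $\sum_{j>t}\theta^j\le\theta^t$. Assume from now on that $S$ contains no member of $\mathcal O$ and no $l$-chain for any $l$.

*Step 4: the numbers $\beta_l$.* By Lemma 4.2(ii), $\mathcal N(\Omega_R,Z)\ne\emptyset$ for all $Z\subseteq S$ with $|Z|\le t$. Therefore

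$$\beta_l:=\max_{Z\subseteq S,\ |Z|\le t}\mu_l(\Omega_l,Z)\le\max b_l.$$

Fix $l$. Starting from $Z=\emptyset$, add to $Z$ the terms of a member of $\mathcal O_{l,Z}$ contained in $S\setminus Z$, as long as one exists. Since $S$ contains no $l$-chain, this stops with $|Z|\le t$. By (8), $\vartheta_{l,Z}\le\beta_l<+\infty$.

For any $J\subseteq S$ with $|J|\le t$, apply Lemma 4.2(ii) to $J\setminus Z$. We obtain a distribution $\nu_J$ on $\Omega_{l-1}$ with $\mathbb E_{\nu_J}\Psi_{l,Z}=P_{l,Z}$. As $P_{l,Z}\in K_\emptyset$, it satisfies

$$\nu_J\in\mathcal N(\Omega_{l-1},J),\qquad\mathbb E_{\nu_J}b_l\le\beta_l.$$

For $j\in\mathcal P_l$ the mean $\mathbb E_{\nu_J}b_j$ is determined by $P_{l,Z}$, so it does not depend on $J$. Choose $J$ with $\mu_j(\Omega_j,J)=\beta_j$. Since $\Omega_{l-1}\subseteq\Omega_j$, this common mean is at least $\beta_j$. Hence $\nu_J$ with $J=S\cap\{i\}$ satisfies (7). □

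### 4.2. A lower bound for the gap

PROPOSITION 4.2. *Let $\Phi$ be a composed dual of $(P)$ of type $(d,k,N)$ with $d+2k+3\le t$ and $Nn^{k+3}\le n^t$, and let $\Gamma>\operatorname{gap}(\Phi)$. With probability at least $1-\theta-Nn^{k+3}\theta^t$,*

$$n\Gamma\ge\min_{w\in\Omega}v(\mathbf 1-\eta y(w))-v(\mathbf 1-\eta^2\mathbf 1_S).\tag{9}$$

PROOF. Subtract $\Gamma$ from the last outer function. Then $\Phi\ge-v-\Gamma$ on $\Lambda\times\mathbf R^d$, and for each $\lambda\in\Lambda$ we can choose $\xi(\lambda)$ with $\Phi(\lambda,\xi(\lambda))\le-v(\lambda)$. Put $z^i=(e^i,\xi(e^i))$, so that $\Phi(z^i)\le0$.

For $u\in[0,1)^n$ and $\xi\in\mathbf R^d$, let $\omega(u,\xi)$ be the measure with mass $u_i$ at $z^i$, $i\in[n]$, and mass $n-\mathbf 1^Tu$ at $(\lambda_u,\xi)$, where

$$\lambda_u=\frac{\mathbf 1-u}{n-\mathbf 1^Tu}.$$

Each of these measures has total mass $n$ and satisfies $\int\lambda\,d\omega=\mathbf 1$. For $w\in\Omega$ take $u=\eta y(w)$ and put

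$$\omega_w=\omega(u,\xi(\lambda_u)),\qquad\zeta(w)=\int\xi\,d\omega_w.$$

Form the spaces $V_l$ for $\mathcal T=\{z^1,\dots,z^n\}$. An extreme ray of $V_l\cap\mathbf R^n_+$ is determined by $\dim V_l-1$ vanishing coordinates. Hence this cone has a generating set $G_l$ of at most $n^{k+1}$ vectors. Let $\gamma^0_i=-\Phi(z^i)\ge0$. We apply Proposition 4.1 to the following list, in this order.

(a) For $\gamma\in\{\gamma^0\}\cup\bigcup_lG_l$ and $i\in[n]$, the function $b_{\gamma,i}=\eta\sum_{j\le i}\gamma_jy_j$. Its predecessor is $b_{\gamma,i-1}$ if $i>1$.

(b) For $l\in[N]$, the function $b_{\Phi_l}(w)=\int\Phi_l\,d\omega_w$. Its predecessors are the $b_{\gamma,n}$ with $\gamma\in G_l$ and the $b_{\Phi_j}$ for which $\Phi_j$ is an argument of $g_l$.

(c) The function $b_*=b_\Phi+b_{\gamma^0,n}$, with the two summands as predecessors.

The list has at most $Nn^{k+3}$ members, and the spaces in the hypothesis have dimension at most $d+2k+3$. Let $S$ have the property stated in Proposition 4.1, and index the numbers $\beta$ like the functions $b$. Induction on $i$ in (7) gives

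$$\beta_{\gamma,n}\ge\eta^2\sum_{i\in S}\gamma_i.\tag{10}$$

Now take $u=\eta^2\mathbf 1_S$ and choose $\xi_S$ so that $\omega_S=\omega(u,\xi_S)$ satisfies $\int\xi\,d\omega_S=\zeta_0$. This is possible because the atom $z_S=(\lambda_u,\xi_S)$ has mass $n_S=n-\eta^2|S|>0$. We claim that

$$\int\Phi_l\,d\omega_S\le\beta_{\Phi_l},\qquad l=1,\dots,N.\tag{11}$$

Assume this for the indices below $l$. Take $\nu$ from (7) for $b_{\Phi_l}$ and put $\bar\omega=\mathbb E_\nu\omega_w$. The measures $\bar\omega$ and $\omega_S$ have the same mass and barycenter, so they agree on affine functions. Together with the induction hypothesis and (7), this shows that

$$\int\psi_{lj}\,d\omega_S\le\int\psi_{lj}\,d\bar\omega,\qquad j=1,\dots,k.\tag{12}$$

For $\pi\in\operatorname{dom}g_l^*$ put $\psi_\pi=\sum_j\pi_j\psi_{lj}-g_l^*(\pi)$ and $s=\Phi_l-\psi_\pi$. By (4), $s\ge0$ wherever $\Phi$ is finite. In particular $(s(z^i))_i$ is a non-negative combination of the vectors in $G_l$. From (7) and (10) we get

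$$\int s\,d\bar\omega\ge\eta\sum_is(z^i)\,\mathbb E_\nu y_i\ge\eta^2\sum_{i\in S}s(z^i).$$

Using (12) and $\pi\ge0$, we conclude that

$$\beta_{\Phi_l}\ge\int\Phi_l\,d\bar\omega\ge\eta^2\sum_{i\in S}s(z^i)+\int\psi_\pi\,d\omega_S=\eta^2\sum_{i\in S}\Phi_l(z^i)+n_S\psi_\pi(z_S).$$

Taking the supremum over $\pi$ proves (11).

Finally, (7), (10) and (11) yield

$$\max b_*\ge\beta_*\ge\beta_\Phi+\beta_{\gamma^0,n}\ge n_S\Phi(z_S)\ge-v(\mathbf 1-\eta^2\mathbf 1_S)-n\Gamma.$$

In $b_*(w)$ the contributions of the atoms $z^i$ cancel, so $b_*(w)\le-v(\mathbf 1-\eta y(w))$. This proves (9). □

### 4.3. Construction of the problem

PROOF OF THEOREM 4.1. Put

$$\alpha=\varepsilon/9,\qquad\eta=1-\alpha,\qquad\Delta=\lceil1/\alpha\rceil,\qquad\kappa=\frac{\alpha^2}{8\ln\Delta}.$$

For a large integer $h$ let

$$D=\Big\lceil\frac{5\ln h}{\alpha\kappa^2}\Big\rceil,\qquad m=Dh\Delta,\qquad\delta_0=e^{-2\kappa^2D}.$$

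Then $m\le h^2$ and $\delta_0\le m^{-5/\alpha}$. It suffices to treat these values of $m$, since the ratio of consecutive ones tends to $1$ and rows may be repeated.

*The matrix.* Let $\mathcal J=[D]\times\mathbf Z_h$. A *section* is a subset of $\mathcal J$ with exactly one element in each layer $\{l\}\times\mathbf Z_h$. We need a list $\mathcal I$ of sections with the following property:

**(S)** For every $U\subseteq\mathcal J$ with $|U|\le\kappa Dh$, at most a fraction $2\delta_0$ of the $I\in\mathcal I$ have $|I\cap U|>2\kappa D$.

For fixed $U$, a uniformly random section has $|I\cap U|>2\kappa D$ with probability at most $\delta_0$, by (F3). Draw $n_0=\lceil Dh/\delta_0^2\rceil$ sections independently. By (F3) again, (S) fails with probability at most $2^{Dh}e^{-2\delta_0^2n_0}<1$. Fix a successful list and replace each member by its $h$ translates under $\mathbf Z_h$. This preserves (S), and now each $j\in\mathcal J$ lies in exactly a fraction $1/h$ of the members.

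The rows of $A$ are the pairs $(j,b)\in\mathcal J\times[\Delta]$. Its columns are the pairs $(I,a)$ with $I\in\mathcal I$ and $a\in[\Delta]^I$. Thus $n=hn_0\Delta^D$, and $m^{10}\le n\le m^C$ for some $C=C(\varepsilon)$. The entry is $h\Delta/n$ if $j\in I$ and $a_j=b$, and $0$ otherwise. Each row has $n/(h\Delta)$ nonzero entries, so $A\mathbf 1=\mathbf 1$.

Let $\Omega=[\Delta]^{\mathcal J}$. Put $y_{(I,a)}(w)=1$ if $a_j\ne w_j$ for at most $\alpha D$ elements $j\in I$, and $y_{(I,a)}(w)=0$ otherwise. Choose

$$t=\Big\lfloor\frac{\kappa\alpha^2Dh}{28\ln n}\Big\rfloor,\qquad\delta=3\delta_0,\qquad\sigma=\frac{m^3}n.$$

For large $h$ we have $5\le t\le m/6$ and $t\ge c_1m/\ln m$ with $c_1=c_1(\varepsilon)>0$. Also $\theta\le4m^3(9m)^\alpha m^{-5}\le1/m$, so (H2) holds.

*Verification of* (H1). Let $|B|\ge n^{-7t}|\Omega|$ and let $w$ be uniformly distributed on $B$. Order $\mathcal J$, write $H$ for Shannon entropy with natural logarithms, and put

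$$\chi_j=\ln\Delta-H\big(w_j\mid(w_{j'})_{j'<j}\big)\in[0,\ln\Delta].$$

By the chain rule, $\sum_j\chi_j\le7t\ln n\le\kappa\alpha^2Dh/4$. So $U=\{j:\chi_j>\alpha^2/4\}$ has at most $\kappa Dh$ elements. If $|I\cap U|\le2\kappa D$, then

$$D\ln\Delta-H(w_I)\le\sum_{j\in I}\chi_j\le\frac{\alpha^2D}4+2\kappa D\ln\Delta=\frac{\alpha^2D}2.$$

Hence the projection of $B$ to $[\Delta]^I$ has density at least $e^{-\alpha^2D/2}$. The words $a$ for which $y_{(I,a)}$ vanishes on $B$ are at distance greater than $\alpha D$ from this projection. By the consequence of (F3), their density is at most $e^{-\alpha^2D/2}\le\delta_0$. Together with (S), this proves (H1).

*The two values in* (9). For $w\in\Omega$ put $q_{(j,b)}=n/m$ if $b\ne w_j$, and $q_{(j,b)}=0$ otherwise. Then

$$(A^Tq)_{(I,a)}=\frac{|\{j\in I:a_j\ne w_j\}|}D\le1-\eta y_{(I,a)}(w).$$

By (3),

$$v(\mathbf 1-\eta y(w))\ge\mathbf 1^Tq=n(1-1/\Delta)\ge(1-\alpha)n.\tag{13}$$

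The set $S$ meets the support of each row in $\sigma n/(h\Delta)\ge m^2$ indices on average. By Chebyshev's inequality, with probability at least $1-5/m$ all these intersections have at least half their expected size and $|S|\le2\sigma n$. In that case $(2/\sigma)\mathbf 1_S\in\mathcal A$, and

$$v(\mathbf 1-\eta^2\mathbf 1_S)\le4n(1-\eta^2)\le8\alpha n.\tag{14}$$

*Conclusion.* For small $c=c(\varepsilon)>0$ and large $m$, the assumptions of the theorem imply $d+2k+3\le t$ and $Nn^{k+3}\le m^t/2$. Let $\Gamma>\operatorname{gap}(\Phi)$. By Proposition 4.2, (9) and (14) hold simultaneously with probability at least $1/2-6/m>0$. With (13) they give $\Gamma\ge1-9\alpha=1-\varepsilon$. □

## 5. The multiobjective dual problem

Vector strong duality asks for less than Definition 2.3, because the dual may choose the weights with which it certifies an efficient point. A linear change of the objectives removes this freedom. With $I_n$ the identity matrix, consider

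$$(\widetilde P)\qquad\operatorname*{v-min}_{x\in\mathcal A}\ Kx,\qquad K=2I_n-\tfrac1n\mathbf 1\mathbf 1^T.$$

The symmetric matrix $K$ preserves the hyperplane $\mathbf 1^T\lambda=1$, and $K^{-1}\mu=\frac12(\mu+\frac1n\mathbf 1)\in\operatorname{ri}\Lambda$ for $\mu\in\Lambda$. As in [3], a point of $\mathcal A$ is *properly efficient* if it minimizes $\lambda^TKx$ for some $\lambda\in\operatorname{ri}\Lambda$.

To a composed function $\Phi$ we attach the vector problem

$$(D^\Phi)\qquad\operatorname*{v-max}_{(\lambda,\xi,u)\in\mathcal B}\ u,\qquad\mathcal B=\{(\lambda,\xi,u):\ \lambda\in\operatorname{ri}\Lambda,\ \lambda^Tu=-\Phi(\lambda,\xi)\}.$$

The image set of the vector dual in [3] arises from the scalar dual in this way.

DEFINITION 5.1. The problem $(D^\Phi)$ is a *strong vector dual* of $(\widetilde P)$ if:

(i) there are no $x\in\mathcal A$ and $(\lambda,\xi,u)\in\mathcal B$ with $Kx\le u$ and $Kx\ne u$;

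(ii) for every properly efficient $\bar x$ there is a $(\lambda,\xi,u)\in\mathcal B$ with $u=K\bar x$.

The point in (ii) is efficient for $(D^\Phi)$ by (i). Thus these are the properties established in [3, Theorems 4.1 and 4.2].

THEOREM 5.1. *Let $A$ be as in Theorem 3.2, $0\le d<m$ and $2\le k\le n$. The least $N$ for which $(\widetilde P)$ has a strong vector dual $(D^\Phi)$ with $\Phi$ of type $(d,k,N)$ satisfies* (2).

PROOF. Condition (i) is equivalent to

$$-\Phi(\lambda,\xi)\le\lambda^TKx\qquad(x\in\mathcal A,\ \lambda\in\operatorname{ri}\Lambda,\ \xi\in\mathbf R^d).\tag{15}$$

Indeed, (15) implies (i) because the weights are positive. If (15) fails by $c>0$, then $u=Kx+c\mathbf 1$ violates (i).

Let $(D^\Phi)$ be a strong vector dual and put $\Phi'(\mu,\xi)=\Phi(K^{-1}\mu,\xi)$. By (15), $\Phi'$ is a composed dual of $(P)$ of the same type. We show that it is strong.

The polyhedron $\mathcal A$ is full-dimensional, and each of its facets has a unique inner normal $\mu\in\Lambda$. A relative interior point $\bar x$ of this facet is properly efficient, with weights $K^{-1}\mu$. By (ii), $-\Phi(\lambda,\xi)=(K\lambda)^T\bar x$ for some $(\lambda,\xi)$. By (15), $\bar x$ minimizes $(K\lambda)^Tx$ on $\mathcal A$, which forces $K\lambda=\mu$. So $-\Phi'(\mu,\xi)=v(\mu)$.

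An arbitrary $\mu\in\Lambda$ is a convex combination of the normals of the facets through a solution of $(P_\mu)$. By convexity of $\Phi'$, the same combination of the corresponding vectors $\xi$ attains $v(\mu)$. Hence $\Phi'$ is strong, and Theorem 3.2 gives the lower bound.

Conversely, take $\Phi'$ from Theorem 3.1 and put $\Phi(\lambda,\xi)=\Phi'(K\lambda,\xi)$. Then (15) holds, since $\Phi'$ is infinite for weights outside $\Lambda$. If $\bar x$ minimizes $\lambda^TKx$ with $\lambda\in\operatorname{ri}\Lambda$, then $K\lambda\in\Lambda$, because $\mathcal A+\mathbf R^n_+=\mathcal A$. Strong duality for $\Phi'$ now gives (ii). □

## 6. Special cases

### 6.1. The conjugate of a composed function

Let $X=\mathbf R^n_+$, $F(x)=\mathbf 1-Ax$ and $f(z)=\sum_{j=1}^m\max\{z_j,0\}$. The next theorem shows that the dimension of the minimization in (1) cannot be reduced cheaply.

THEOREM 6.1. *Let $\Phi$ be composed of type $(d,k,N)$.*

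(a) *If $A$ is as in Theorem 3.2, $d<m$, and $(f\circ F)^*_X(-\lambda)=\min_\xi\Phi(\lambda,\xi)$ for all $\lambda\in\Lambda$, then $N\ge(n/(km^4))^{m-d}$.*

(b) *If $A$, $d$, $k$ and $N$ are as in Theorem 4.1, then*

$$\sup_{\lambda\in\Lambda}\Big|(f\circ F)^*_X(-\lambda)-\inf_\xi\Phi(\lambda,\xi)\Big|\ge\frac{1-\varepsilon}2,$$

*whereas the constant $-1/2$ has error at most $1/2$.*

PROOF. In both cases all row sums of $A$ are at least $1$. For $\lambda\in\Lambda$, every $q$ feasible in (3) therefore lies in $[0,1]^m$. Since $f^*$ is the indicator function of this cube, (1) and (3) give $(f\circ F)^*_X(-\lambda)=-v(\lambda)$. Part (a) follows from Theorem 3.2. If the supremum in (b) is a finite number $e$, then $\Phi+e$ is a composed dual with gap at most $2e$, and Theorem 4.1 applies. □

### 6.2. Linear and conic duals

Consider a dual which maximizes an affine function of $(\lambda,\xi)$ under $N\ge1$ constraints, each requiring an affine image of $(\lambda,\xi)$ to lie in a nonempty closed convex subset of $\mathbf R^s$. By Remark 2.1 it has type $(d,2s+1,N)$, and type $(d,2,N)$ if the constraints are linear inequalities.

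For the matrices of Theorem 3.2, strong duality with $d<m$ variables therefore requires at least $(n/(2m^4))^{m-d}$ linear inequalities. It requires at least $(n/((2s+1)m^4))^{m-d}$ second-order, semidefinite or other conic constraints of dimension at most $s$. Theorem 4.1 applies to these duals in the same way.
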